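# About a Short Proof of the Vandev–Neykov Breakdown Point Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandev and Neykov (1998) studied the minimisers of a weighted sum of the $k$ smallest of $n$ nonnegative functions, with nonnegative weights and a positive $k$-th weight. They showed that the breakdown point is at least $(n-k)/n$ if the functions form a $d$-full set, $n\ge 3d$ and $(n+d)/2\le k\le n-d$. A direct proof is given here, consisting of one chain of three inequalities and one count. It uses no lemma, holds in any topological space, and covers the range $(n+d)/2\le k\le n$.

The exact breakdown points in their three regression models are then rederived for design points in general position in $R^p$ and $(n+p+1)/2\le k\le n$. Linear regression is treated with an unbounded loss, scale estimation with a lower bound on the scale or with no exact fit of $p+1$ observations, and logistic regression with both outcomes present in every group.

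*Mathematics Subject Classification:* Primary 62F35; Secondary 62J05.

*Keywords:* Breakdown point, $d$-fullness, Trimmed likelihood, Least Trimmed Squares, Logistic regression.

## 1 Introduction

One bad observation can carry a maximum likelihood estimate arbitrarily far. A standard remedy is to judge each parameter value only by the $k$ observations that it fits best. This leads to the Least Median of Squares (LMS) and Least Trimmed Squares (LTS) estimators of Rousseeuw (1984), and to the likelihood versions of Neykov and Neytchev (1990). General accounts of robust estimation are Hampel et al. (1986) and Rousseeuw and Leroy (1987).

Vandev (1993) isolated a condition, $d$-fullness, under which such estimators resist contamination. Vandev and Neykov (1998, Theorem 1) extended his result to arbitrary weights, and that theorem is our subject. Their proof starts from a minimiser for the clean sample and defines a level by maximising over permutations. It then builds a compact set and excludes the points outside it by contradiction.

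The simplest earlier proof known to us is that of Müller and Neykov (2003), whose steps we recall from memory. They bound the objective on both sides by its $k$-th ordered value. A lemma places this value between the $d$-th and the $n$-th ordered values of the clean sample. The $n$-th is minimised to obtain a level, and the $d$-th is shown to be subcompact by contradiction, using subsequences. Reviews are given by Neykov and Müller (2003) and Müller (2013), and Dimova and Neykov (2004) generalise the fullness condition. Nienkötter, Bian and Jiang (2026) use a related count for quantiles of distances in a metric space.

The proof below evaluates the contaminated objective at two points only: its minimiser and an arbitrary fixed point. The clean functions are never ordered and never minimised. This removes the comparison lemma, the auxiliary minimisation, the subsequences and the argument by contradiction. The gain lies in these removed steps, not in a new principle. The count $k-(n-k)\ge d$ and the finite union of compact sets come from Vandev and Neykov (1998). Comparison with a fixed parameter value is a familiar device, used for instance by Alfons, Croux and Gelper (2013).

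To show that no work has been moved into the applications, we also prove them in full. For design points in general position and $(n+p+1)/2\le k\le n$, the breakdown point equals $(n-k)/n$:

- in linear regression with a continuous, strictly increasing, unbounded loss that vanishes at zero;
- in linear regression with $q$-th power exponential errors and unknown scale, if the scale is bounded below or no $p+1$ observations can be fitted exactly;
- in logistic regression with $n$ groups, each containing a success and a failure.

Section 2 contains the definitions, the main theorem and its complete proof. Sections 3, 4 and 5 state the applications, which are proved in Section 6.

## 2 Breakdown point, d-fullness and the main theorem

Let $\Theta$ be a nonempty topological space. An estimator assigns to each sample of size $n$ a subset of $\Theta$, here a set of minimisers. We use the replacement breakdown point (Donoho and Huber, 1983; Hampel et al., 1986) in the convention of Vandev and Neykov (1998).

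**Definition 1.** The breakdown point at a sample is the largest $m/n$ for which one compact subset of $\Theta$ contains all the estimates obtainable by replacing at most $m$ members of the sample.

**Definition 2.** A function $g:\Theta\to R$ is *subcompact* if $\{\theta: g(\theta)\le C\}$ is compact for every real $C$.

**Definition 3.** A family $F=(f_1,\dots,f_n)$ of real functions on $\Theta$ is *$d$-full* if $\max_{j\in J}f_j$ is subcompact for every set $J$ of $d$ indices.

Write $f_{(1)}(\theta)\le\dots\le f_{(n)}(\theta)$ for the ordered values at $\theta$. Throughout, the weights satisfy $w_1,\dots,w_{k-1}\ge0$ and $w_k=1$. Any $w_k>0$ reduces to this case by rescaling. Put

$$
W=\sum_{i=1}^k w_i,\qquad D(k,\theta)=\sum_{i=1}^k w_i f_{(i)}(\theta),\qquad R(k)=\operatorname*{argmin}_{\theta\in\Theta}D(k,\theta).
$$

In this section the sample is $F$, and its members may be replaced by arbitrary nonnegative functions. Primes refer to the contaminated family $F'=(f'_1,\dots,f'_n)$.

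**Theorem 1.** Let $F$ be a $d$-full family of $n$ nonnegative functions, and let $(n+d)/2\le k\le n$. Then $R(k)$ has breakdown point at least $(n-k)/n$.

**Proof.** Fix any $\theta_0\in\Theta$ and put $C=W\max_i f_i(\theta_0)$. Replace at most $n-k$ functions, and let $\theta\in R'(k)$. Each of the $k$ smallest values $f'_j(\theta)$ satisfies

$$
f'_j(\theta)\le D'(k,\theta)\le D'(k,\theta_0)\le C. \tag{1}
$$

The first inequality holds because $w_k=1$ and all terms are nonnegative. The last holds because at least $k$ functions are unreplaced, so the $k$ smallest values at $\theta_0$ are at most $\max_i f_i(\theta_0)$. At least $k-(n-k)\ge d$ of the $k$ functions $f'_j$ in (1) are unreplaced. Hence $\theta$ belongs to

$$
K=\bigcup_{|J|=d}\Big\{\eta\in\Theta:\ \max_{j\in J}f_j(\eta)\le C\Big\},
$$

which is a finite union of compact sets and does not depend on $F'$. **Q.E.D.**

**Remark 1.** (i) Theorem 1 contains the theorem of Vandev and Neykov (1998), whose conditions $n\ge3d$ and $k\le n-d$ are not needed.

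(ii) The same lines give the more general bound of Müller and Neykov (2003). With $m$ replacements they use only $n-m\ge k$ and $k-m\ge d$. So for $d\le k\le n$ the breakdown point is at least $\min(n-k,k-d)/n$. Moreover, $D'$ may be any objective lying between $af'_{(k)}$ and $bf'_{(k)}$ for fixed $a,b>0$: divide it by $a$ and use $b/a$ in place of $W$.

**Remark 2.** (i) Theorem 1 locates the minimisers and does not assert that they exist. The original proof takes $\theta_0\in R(k)$, but this set can be empty under its hypotheses. Let $\Theta=[0,\infty)$, $n=6$, $d=2$ and $k=4$, with unit weights. Put $f_2(\theta)=\dots=f_6(\theta)=1+\theta$, $f_1(0)=1$, and $f_1(\theta)=\theta$ for $\theta>0$. The maximum of any two functions is $1+\theta$, so $F$ is 2-full. Yet $D(4,0)=4$ and $D(4,\theta)=3+4\theta$ for $\theta>0$, so there is no minimiser. Taking $\theta_0$ arbitrary avoids this difficulty.

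(ii) If the members of $F'$ in the proof are lower semicontinuous, then $R'(k)$ is nonempty and compact. Indeed, $f'_{(i)}=\min_{|I|=i}\max_{j\in I}f'_j$, so $D'$ is lower semicontinuous. The proof applies to every point of the nonempty closed set $\{\theta:D'(k,\theta)\le D'(k,\theta_0)\}$, which therefore lies in $K$ and is compact. Thus $D'$ attains its minimum, and the minimisers form a closed subset of $K$.

## 3 The parameters of the linear regression model

Consider the model $y_i=x_i^T\beta+\varepsilon_i$ for $i=1,\dots,n$, with $\beta\in R^p$ and residuals $r_i(\beta)=y_i-x_i^T\beta$. The points $x_i$ are in *general position* if every $p$ of them are linearly independent. A replacement may change both $x_i$ and $y_i$ arbitrarily. Define the estimator as the set of minimisers of

$$
Q(\beta)=\sum_{i=1}^k w_i\,\rho\big(|r(\beta)|_{(i)}\big). \tag{2}
$$

This class includes LMS, LTS and the rank-based estimators of Hössjer (1994).

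**Theorem 2.** Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded, with $\rho(0)=0$. If the $x_i$ are in general position and $(n+p+1)/2\le k\le n$, then the estimator defined by (2) has breakdown point $(n-k)/n$.

**Remark 3.** Vandev and Neykov (1998) use unboundedness tacitly when they form $\rho^{-1}(C)$. It cannot be omitted. Take $p=1$, $n=6$, $k=4$, unit weights, $x_i=1$, $y_i=10i$ and $\rho(u)=u/(1+u)$. Replace two observations by $(x,y)=(1,s)$, so that $Q'(s)<2$. If $|\beta-s|\ge5$, at most one absolute residual is below 5, and $Q'(\beta)\ge3\rho(5)=5/2$. The minimisers therefore lie within 5 of the arbitrary number $s$.

## 4 Joint estimation of the parameters and the scale under q-th power exponential errors

Let the errors have density $c_q\sigma^{-1}\exp(-\tfrac12|\varepsilon/\sigma|^q)$, where $q>0$ and $c_q$ is a normalising constant. The weighted least trimmed estimator WLTE($k$) is the set $R(k)$ formed from the negative log-likelihoods, in this case

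$$
f_i(\beta,\sigma)=\tfrac12|r_i(\beta)/\sigma|^q+\log\sigma-\log c_q .
$$

**Theorem 3.** Let the $x_i$ be in general position and let $(n+p+1)/2\le k\le n$. Assume one of the following:

(a) the parameter space is $R^p\times[\sigma_0,\infty)$ for a fixed $\sigma_0>0$;

(b) the parameter space is $R^p\times(0,\infty)$, and no $\beta$ makes $p+1$ of the original residuals vanish.

Then the WLTE($k$) of $(\beta,\sigma)$ has breakdown point $(n-k)/n$.

Some such condition is needed for the estimator to exist: if all $y_i=0$, the objective at $\beta=0$ tends to $-\infty$ as $\sigma\to0$. Case (a) corresponds to the lower bound on the scale in Remark 3 of Vandev and Neykov (1998). Our proof eliminates $\sigma$ explicitly, a standard step for this model; compare Müller and Neykov (2003).

## 5 Grouped logistic regression

There are now $n$ groups. In group $i$ the response $y_i$ is binomial, with size $N_i$ and success probability $\pi_i=1/(1+\exp(-x_i^T\beta))$. Each triple $(N_i,y_i,x_i)$ counts as one observation, and

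$$
f_i(\beta)=-\log\left\{\binom{N_i}{y_i}\pi_i^{y_i}(1-\pi_i)^{N_i-y_i}\right\}\ge0 .
$$

**Theorem 4.** Let the $x_i$ be in general position, let $0<y_i<N_i$ for all $i$, and let $(n+p+1)/2\le k\le n$. Then the WLTE($k$) of $\beta$ has breakdown point $(n-k)/n$.

## 6 Appendix

One lemma serves for Theorems 2–4. For these models the fullness parameter $p$ in part (a) is known from Müller and Neykov (2003). The contaminating points in the proof of Theorem 2 are those used for sparse LTS by Alfons, Croux and Gelper (2013). We write $e_1=(1,0,\dots,0)^T$.

**Lemma 1.** Let the $x_i$ be in general position and let $f_i(\beta)=g_i(x_i^T\beta)$, where each $g_i\ge0$ is continuous and tends to $\infty$ at $\pm\infty$.

(a) The family $F$ is $p$-full.

(b) Let $(n+p+1)/2\le k\le n$, and replace $n-k+1$ members of $F$ by the same continuous function $h\ge0$. Then $R'(k)$ is nonempty, and all $\hat\beta\in R'(k)$ and $\beta^*\in R^p$ satisfy

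$$
h(\hat\beta)\le W\max\{h(\beta^*),f_1(\beta^*),\dots,f_n(\beta^*)\}. \tag{3}
$$

**Proof of Lemma 1.** (a) For $|J|=p$, the map $\beta\mapsto(x_j^T\beta)_{j\in J}$ is a linear homeomorphism of $R^p$. It carries $\{\max_{j\in J}f_j\le C\}$ onto the compact set $\prod_{j\in J}\{g_j\le C\}$.

(b) Only $k-1$ functions are unreplaced, so at every $\beta$ the $k$ smallest values include a copy of $h(\beta)$. They also include at least $k-(n-k+1)\ge p$ unreplaced values. Each of these values is at most $D'(k,\beta)$. By (a), the continuous function $D'$ has bounded sublevel sets, so it attains its minimum. Finally, $h(\hat\beta)\le D'(k,\hat\beta)\le D'(k,\beta^*)$, which gives (3). **Q.E.D.**

**Proof of Theorem 2.** Lemma 1 applies with $g_i(u)=\rho(|y_i-u|)$. Theorem 1 with $d=p$ gives the lower bound.

For the upper bound, fix $s>0$ and replace $n-k+1$ observations by $(x,y)=(te_1,ts)$, where $t>0$. Their loss is $h(\beta)=\rho(t|s-\beta_1|)$, which vanishes at $\beta^*=se_1$. By (3), $\rho(t|s-\hat\beta_1|)$ has a bound independent of $t$. Since $\rho$ increases to infinity, every minimiser satisfies $|\hat\beta_1-s|<1$ once $t$ is large. As $s$ is arbitrary, no compact set contains all these minimisers. **Q.E.D.**

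**Proof of Theorem 3.** Let $Q'$ be the function (2) for the contaminated sample, with $\rho(u)=u^q$. For each $\sigma$ the losses are ordered like the absolute residuals. Up to an additive constant, the objective is therefore

$$
\frac{Q'(\beta)}{2\sigma^q}+W\log\sigma .
$$

Differentiation in $\sigma$ shows that its minimisers are as follows. The vector $\hat\beta$ minimises $Q'$. With $S=\{qQ'(\hat\beta)/(2W)\}^{1/q}$, the scale is $\hat\sigma=\max(\sigma_0,S)$ in case (a), and $\hat\sigma=S$ in case (b), provided that $S>0$.

Suppose that at most $n-k$ observations are replaced. By Theorem 2, $\hat\beta$ stays in a compact set, and by (1), $Q'(\hat\beta)\le C$. This gives the lower bound in case (a). In case (b) put

$$
\delta=\min_{|J|=p+1}\ \inf_\beta\ \max_{j\in J}|r_j(\beta)| .
$$

Each infimum is the distance from $(y_j)_{j\in J}$ to a linear subspace of $R^{p+1}$ that does not contain it, so $\delta>0$. The $k$ smallest absolute residuals include at least $2k-n\ge p+1$ original ones. Hence $\delta^q\le Q'(\hat\beta)\le C$, and $\hat\sigma$ stays in a compact subset of $(0,\infty)$.

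With $n-k+1$ replacements, the samples in the proof of Theorem 2 make $\hat\beta$ unbounded. In case (b) we must also check that $S>0$ for them. By the proof of Lemma 1(b), $Q'(\hat\beta)=0$ would force $\hat\beta_1=s$ and the vanishing of $p$ original residuals. By general position, only finitely many $\beta$ make $p$ original residuals vanish. So $S>0$ for all large $s$. **Q.E.D.**

**Proof of Theorem 4.** Since $0<y_i<N_i$, the binomial probability of $y_i$ tends to zero as $x_i^T\beta\to\pm\infty$. Thus Lemma 1 applies, and Theorem 1 with $d=p$ gives the lower bound.

For the upper bound, fix $s>0$ and replace $n-k+1$ groups by $(N,y,x)=(3t,\,2t,\,s^{-1}(\log2)e_1)$, where $t$ is a positive integer. At $\beta^*=se_1$ their success probability is $2/3$. Then $2t$ is the most probable of the $3t+1$ outcomes, so their loss satisfies $0\le h(\beta^*)\le\log(3t+1)$. Also

$$
h(\beta)=h(\beta^*)+t\,\kappa(\beta_1/s),\qquad \kappa(u)=3\log\frac{1+2^u}{3}-2(u-1)\log2 .
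$$

The function $\kappa$ is strictly convex, with minimum $\kappa(1)=0$. By (3), $\kappa(\hat\beta_1/s)=O(t^{-1}\log t)$ uniformly over the minimisers. Hence $\hat\beta_1\to s$ as $t\to\infty$, and $s$ is arbitrary. **Q.E.D.**
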